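# Decision Trees for Entity Identification: A Short Analysis of the Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the problem of identifying one of $N$ entities with the smallest expected number of attribute tests. Chakaravarthy, Pandit, Roy, Awasthi and Mohania proved that a greedy algorithm, run on rounded weights, has approximation ratio $2r_K(1+3\ln N)$. Here $K$ bounds the number of values of an attribute, and $r_K\ge 1$ is an inverse Ramsey number. We give a short, self-contained proof of their theorem, for the same algorithm and with the factor $r_K$ removed. The cost of the greedy tree is spread over pairs of entities as prices. A double count shows that the pairs of price at least $t$ weigh at most $\mathrm{OPT}/t$, and integrating over $t$ gives the logarithm. Before rounding, the ratio is $1+\ln W$ for weights that are at least 1 and sum to $W$. The coefficient of $\ln W$ is best possible for this algorithm.

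**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**Keywords:** Decision tree, Greedy algorithm, Approximation ratio

## 1. INTRODUCTION

A technician examining a failed machine has a list of possible faults, an idea of how common each one is, and a set of measurements that can be taken. Each reading rules out some faults and helps to decide what to measure next. A natural rule is to take the measurement that tells apart the most pairs of remaining faults, counting likely pairs more heavily. This paper gives a short explanation of why that rule works well.

**Problem Statement.** A table lists the values of $m$ attributes on $N$ entities, and each attribute takes at most $K$ values. An unknown entity is drawn from a known distribution. In the $\mathcal{DT}$ problem, one seeks a decision tree that determines this entity with the fewest tests in expectation. The version with equally likely entities is called $\mathcal{UDT}$.

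**Previous results.** The problem is NP-hard [12]. For binary tables, logarithmic ratios were obtained by Kosaraju, Przytycka and Borgstrom [14], by Dasgupta [7], and by Adler and Heeringa [1], whose bound is $1+\ln N$ in the uniform case. Chakaravarthy et al. [3] treated arbitrary tables and distributions. Their main theorem [3, Theorem 3.20] says that the *rounded greedy algorithm* has ratio at most $2r_K(1+3\ln N)$. Here $r_K$ is the least number of colors in an edge coloring of the complete graph on $K$ vertices with no monochromatic triangle. Their proof goes through tabular partitions and directed Ramsey colorings. They also proved $\Omega(\log N)$ hardness of approximation.

The dependence on $K$ is known to be unnecessary. It was removed for $\mathcal{UDT}$ in [4], using another greedy rule. Guillory and Bilmes [10] removed it for the rule studied here, with ratio $12\ln(1/p_{\min})$, where $p_{\min}$ is the least probability. Other algorithms with logarithmic ratios appear in [6, 11, 19, 20]. Such bounds also follow from the theory of adaptive submodularity [2, 9], which gives about $2\ln(1/p_{\min})$ in our setting (see [20, Table 1]). For $\mathcal{UDT}$ with fixed $K$, the ratio $O(\log N/\log\log N)$ is known [15].

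**Our results.** We prove the following bounds for the algorithms of [3]. The distribution is given by weights that are at least 1 and sum to $W$.

| Algorithm | Ratio in [3] | Ratio proved here |
|---|---|---|
| Greedy, for $\mathcal{UDT}$ | $r_K(1+\ln N)$ | $1+\ln N$ |
| Weighted greedy, for $\mathcal{DT}$ | $r_K(1+\ln W)$ | $1+\ln W$ |
| Rounded greedy, for $\mathcal{DT}$ | $2r_K(1+3\ln N)$ | $2(1+3\ln N)$ |

The bounds of [3] are also stated there with a positive integer $C_K\le r_K$ in place of $r_K$. Ours imply those versions too. The proof consists of two short lemmas, one integral and the rounding step, and it uses no outside result.

**Related Work and Sources of the Ideas.** The closest analysis is that of Guillory and Bilmes [10], which extends Dasgupta's [7]. It is an induction with two cases, according to the collision probability of the current set. When one entity dominates the set, a separate set cover argument and two more lemmas are needed.

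Two recent papers aim expressly at simplicity, and both use different algorithms. Zhuo and Nagarajan [20] obtain $8(1+\ln N)$ through six lemmas. They compare non-completion probabilities at rescaled times, and attach a heavy path of the optimal tree to each greedy state. Szyfelbein [19] obtains $7.3\log_2 N$, stated for equally likely entities. He recurses on a bicriteria separation problem, which is solved using an approximation algorithm for maximum coverage. The papers [10, 19, 20] also allow unequal test costs, which neither [3] nor this paper considers. Our argument needs no induction, case distinction, heavy path or auxiliary optimization problem.

Several of our ingredients are borrowed.

- Charging the cost of a node to the pairs it separates comes from [1, 3], and the rounding comes from [3] (see also [14]).
- Lemma 3.4 is due to [7] for binary tests and to [10] in general. We include a short proof.
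- The estimate that Lemma 3.3 makes for a single set is equivalent to the lower bound on the optimum in [7, 10].
- Summing prices harmonically is the classical analysis of greedy set cover [5, 13, 16].
- Slicing the greedy tree by the scale of its splits appears in [15], where the slices are bounded through min-sum set cover.

Our contribution is to cut the greedy tree at a *price* threshold and apply the single-set estimate to all pieces of the cut at once. After that, the classical set cover calculation finishes the proof.

## 2. PRELIMINARIES

Let $\mathcal E$ be the set of entities, with $N=|\mathcal E|\ge2$, and write $x.a$ for the value of attribute $a$ on entity $x$. We assume that any two entities differ on some attribute, since otherwise identification is impossible.

We identify each node of a decision tree with the set of entities that reach it. The root is $\mathcal E$ and the leaves are the singletons. An internal node $S$ is labeled by an attribute $a$, and its children are the nonempty sets $\{x\in S: x.a=i\}$. A node with only one child can be contracted without lengthening any path, so we assume there are none. The depth $\ell_T(x)$ of an entity $x$ in a tree $T$ then satisfies $1\le \ell_T(x)<N$. We write $S\in T$ when $S$ is an internal node of $T$.

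Each entity has a real weight $w(x)\ge1$. Put $w(S)=\sum_{x\in S}w(x)$ and $W=w(\mathcal E)$. The *cost* of $T$ is
$$w(T)=\sum_{x\in\mathcal E}w(x)\,\ell_T(x).$$

**$\mathcal{DT}$ Problem.** Given the table and the weights, find a tree of least cost. In $\mathcal{UDT}$ all weights equal 1. A positive distribution $p$ corresponds to $w=p/p_{\min}$, for which $W=1/p_{\min}$.

A *pair* always means an **ordered** pair $(x,y)$ of distinct entities, and its weight is $w(x)w(y)$. An attribute $a$ *distinguishes* the pair if $x.a\ne y.a$. Writing $[\cdot]$ for the indicator of a condition, let
$$d_a(S)=\sum_{x,y\in S}w(x)w(y)\,[x.a\ne y.a]$$
be the total weight of the pairs in $S$ that $a$ distinguishes.

In any tree, each pair has exactly one *separator*, the lowest node containing both of its members. The pairs with separator $S$ are precisely the pairs in $S$ distinguished by the label of $S$.

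## 3. APPROXIMATION ALGORITHMS AND ANALYSIS

We first bound the ratio of the greedy algorithm in terms of $W$, treating uniform and nonuniform weights together. Rounding then replaces $W$ by a polynomial in $N$.

### 3.1 The Greedy Algorithm

Figure 1 shows the weighted greedy algorithm of [3]. Our use of ordered pairs doubles every score and changes no choice.

> **Procedure** Greedy$(S)$
> 1. If $|S|=1$, return the leaf $S$.
> 2. Label $S$ with an attribute $a$ maximizing $d_a(S)$, breaking ties arbitrarily.
> 3. For each nonempty set $S_i=\{x\in S:x.a=i\}$, attach Greedy$(S_i)$ below $S$. Return the resulting tree.

**Figure 1: The Greedy Algorithm**

The maximum in Step 2 is positive, so the chosen attribute splits $S$. Hence there are fewer than $N$ internal nodes, and the running time is polynomial. Let $\mathcal T=\text{Greedy}(\mathcal E)$.

**Theorem 3.1.** *For every decision tree $\mathcal T^*$, we have $w(\mathcal T)\le(1+\ln W)\,w(\mathcal T^*)$. In particular, the greedy algorithm has ratio at most $1+\ln N$ for $\mathcal{UDT}$.*

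### 3.2 Analysis Involving Prices

We begin with a standard identity.

**Proposition 3.2.** *Every decision tree $T$ satisfies $w(T)=\sum_{S\in T}w(S)$.*

*Proof.* An entity $x$ belongs to exactly $\ell_T(x)$ internal nodes. □

Let $S\in\mathcal T$ have label $\widehat a$. Define its *price* as
$$c(S)=\frac{w(S)}{d_{\widehat a}(S)}=\frac{w(S)}{\max_a d_a(S)}.$$
The attribute $\widehat a$ distinguishes each $x\in S$ from some $y\in S$, and $w(y)\ge1$. Hence $w(S)\le d_{\widehat a}(S)\le w(S)^2$, which gives
$$1/W\le c(S)\le 1. \tag{1}$$

Give each pair $(x,y)$ the price $c_{x,y}$ of its separator in $\mathcal T$. The pairs with separator $S$ have total weight $w(S)/c(S)$, so Proposition 3.2 yields
$$w(\mathcal T)=\sum_{(x,y)}w(x)w(y)\,c_{x,y}. \tag{2}$$

Let $F(t)$ be the total weight of the pairs whose price is at least $t$.

**Lemma 3.3.** *For every $t>0$, we have $F(t)\le w(\mathcal T^*)/t$.*

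We deduce the theorem first and then return to the lemma.

**Proof of Theorem 3.1:** By (1), every pair is counted in $F(1/W)$ and satisfies
$$c_{x,y}=\frac1W+\int_{1/W}^1[c_{x,y}\ge t]\,dt.$$
Substituting this into (2) and applying Lemma 3.3 gives
$$w(\mathcal T)=\frac{F(1/W)}{W}+\int_{1/W}^1F(t)\,dt\;\le\; w(\mathcal T^*)\left(1+\int_{1/W}^1\frac{dt}{t}\right)=(1+\ln W)\,w(\mathcal T^*).\qquad\square$$

To prove Lemma 3.3, we need to know that $d_a(S)/w(S)$ cannot increase when $S$ shrinks.

**Lemma 3.4.** *For every attribute $a$ and all $R\subseteq S\subseteq\mathcal E$, we have $w(S)\,d_a(R)\le w(R)\,d_a(S)$.*

*Proof.* Any three entities satisfy the triangle inequality
$$[x.a\ne y.a]\le[x.a\ne v.a]+[v.a\ne y.a].$$
Multiply by $w(x)w(y)w(v)$ and sum over $x,y\in R$ and $v\in S\setminus R$. The right side becomes $w(R)$ times the weight of the distinguished pairs in $S$ that have exactly one member in $R$. Therefore
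$$w(S\setminus R)\,d_a(R)\le w(R)\,\bigl(d_a(S)-d_a(R)\bigr).$$
Add $w(R)\,d_a(R)$ to both sides. □

**Proof of Lemma 3.3:** Among the internal nodes of $\mathcal T$ with price at least $t$, let $\mathcal M$ consist of those that are maximal under inclusion. These sets are pairwise disjoint.

A pair of price at least $t$ lies inside some $S\in\mathcal M$. It also has a separator $Z$ in $\mathcal T^*$, whose label $a_Z$ distinguishes it. So the pair is counted in $d_{a_Z}(S\cap Z)$. For all $S\in\mathcal M$ and $Z\in\mathcal T^*$, Lemma 3.4 and the greedy choice at $S$ give
$$d_{a_Z}(S\cap Z)\le w(S\cap Z)\,\frac{d_{a_Z}(S)}{w(S)}\le\frac{w(S\cap Z)}{c(S)}\le\frac{w(S\cap Z)}{t}.$$
We sum these bounds, using the disjointness of the sets in $\mathcal M$ and then Proposition 3.2:
$$F(t)\le\frac1t\sum_{Z\in\mathcal T^*}\sum_{S\in\mathcal M}w(S\cap Z)\le\frac1t\sum_{Z\in\mathcal T^*}w(Z)=\frac{w(\mathcal T^*)}{t}.\qquad\square$$

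### 3.3 Arbitrary Weights: The $\mathcal{DT}$ Problem

**Rounded Greedy Algorithm [3].** Given positive input weights $w_{\rm in}$, set
$$\delta=\frac{\max_x w_{\rm in}(x)}{N^2},\qquad w(x)=\left\lceil \frac{w_{\rm in}(x)}{\delta}\right\rceil,$$
and output the greedy tree $\mathcal T$ for $w$.

**Theorem 3.5.** *On every table, whatever the value of $K$, the rounded greedy algorithm has ratio at most $2(1+3\ln N)$.*

*Proof.* Let $\mathcal T^*$ be optimal for $w_{\rm in}$. Every entity satisfies $w_{\rm in}(x)\le\delta w(x)\le w_{\rm in}(x)+\delta$ and $1\le w(x)\le N^2$. In particular, $W\le N^3$. By Theorem 3.1,
$$w_{\rm in}(\mathcal T)\le\delta\,w(\mathcal T)\le(1+3\ln N)\,\delta\,w(\mathcal T^*)\le(1+3\ln N)\bigl(w_{\rm in}(\mathcal T^*)+\delta N^2\bigr).$$
The last step holds because each of the $N$ entities has depth less than $N$. Each also has depth at least 1, so $\delta N^2=\max_x w_{\rm in}(x)\le w_{\rm in}(\mathcal T^*)$. □

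Since $r_K\ge1$ for $K\ge2$, this proves the main theorem of [3].

**Remark.** Put $L=\lceil\ln N\rceil$ and round with $\delta=w_{\rm in}(\mathcal E)/(LN^2)$ instead. Then $W\le LN^2+N$ and $\delta N^2\le w_{\rm in}(\mathcal T^*)/L$. The same chain of inequalities gives the ratio
$$(1+1/L)\bigl(1+\ln(LN^2+N)\bigr)=(2+o(1))\ln N.$$

## 4. TIGHTNESS OF THE ANALYSIS

We now show that the coefficient of $\ln W$ in Theorem 3.1 cannot be lowered. This is not needed for Section 3. The construction combines the two hardness reductions of [3, Section 4]. We use Slavík's theorem [17] that the worst-case ratio of greedy set cover on $n$ items, over all instances and all ways of breaking ties, is $\ln n-\ln\ln n+\Theta(1)$.

**Theorem 4.1.** *There are instances with $W\to\infty$ on which the greedy algorithm, with suitable tie-breaking, has ratio at least $(1-o(1))\ln W$.*

*Proof.* Take a set system on the items $1,\dots,n$ for which a greedy cover has $g$ sets, an optimal cover has $k$ sets, and $g/k\ge(1-o(1))\ln n$. Make each item an entity of weight 1, and add an entity $\widehat x$ of weight $M=n\lceil\ln n\rceil$. For each set $A$, create an attribute with value $i$ on each item $i\in A$ and value 0 on all other entities.

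A node on the path to $\widehat x$ consists of $\widehat x$ and the items not yet covered. Let $s$ be its weight. A set covering $j$ of these items has score $2j(s-j)+j(j-1)$, which is strictly increasing for $0\le j\le s-1$. So along this path the algorithm runs greedy set cover, and with matching tie-breaking $w(\mathcal T)\ge Mg$.

Testing the sets of an optimal cover in turn identifies every entity, at cost at most $Wk$. Since $W=M+n$, the ratio is at least $(M/W)(g/k)\ge(1-o(1))\ln W$. □

## 5. RAMSEY NUMBERS AND THE ERDŐS CONJECTURE

Chakaravarthy et al. [3, Section 5] proposed a route to the conjecture $r_K=\Omega(\log K)$, which they attribute to Erdős. It asks for a constant $\beta>0$ and, for every $K$, an instance on which the rounded greedy algorithm has ratio at least $\beta\log K\log N$.

No such family exists, because Theorem 3.5 bounds the ratio by $9\ln N$ for all $N\ge2$. The same conclusion can already be drawn from [10]. For recent superexponential lower bounds on multicolor Ramsey numbers, obtained by unrelated methods, see [18] and the references there.

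## 6. CONCLUSION AND OPEN PROBLEMS

The greedy guarantee for entity identification follows from the inequality $F(t)\le w(\mathcal T^*)/t$, in which the number of attribute values plays no part.

A gap remains in the leading constant for $\mathcal{DT}$. Section 3.3 gives the ratio $(2+o(1))\ln N$. The reduction of [3, Theorem 4.1], together with the set cover hardness of Dinur and Steurer [8], shows that the ratio $(1-\epsilon)\ln N$ is NP-hard to achieve for every fixed $\epsilon>0$. Can $(1+o(1))\ln N$ be achieved for arbitrary distributions, with an equally short proof?
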